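# Topping Up a Fixed-Size Sample: A Sharp Threshold for Conditional Poisson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling budgets often grow after the first labels are bought. Under Poisson Sampling (PS), the old sample can always be extended to a sample for the new budget. Conditional Poisson Sampling (CPS) has been proposed as a fixed-size replacement for PS, and we ask whether it keeps this property when the inclusion probabilities grow in proportion to the budget. We show that the answer has a sharp threshold. If the largest inclusion probability stays below $b^\star=0.7701\ldots$ by a fixed margin and the final budget is large, there is a single random ordering of the units whose every prefix is an exact CPS sample. Above $b^\star$ this can fail, because a larger budget can make a group of units *less* likely to be sampled together. We also find the threshold for every ratio of budgets; for a doubling it is about $0.94$. When no inclusion probability exceeds $1/3$, a short algorithm tops up exactly at every sample size.

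## 1 Introduction

A study is rarely funded all at once. A team pays for 300 expert annotations and later receives money for 200 more. Two groups with different budgets evaluate the same model and want to share labels. In both cases the smaller sample should lie inside the larger one, so that no label is wasted.

Active statistical inference chooses the units to label with a policy that is proportional to the budget and to a measure of uncertainty (Zrnic and Candès, 2024). The policy is usually implemented with PS, which has a random sample size. Skalnes and Oberst (2026) propose CPS instead. They show that it fixes the sample size and never increases the asymptotic variance of a Z-estimator.

Their comparison treats each budget separately. Across budgets, PS has a useful property: if each unit keeps one uniform random number, then the samples at all budgets are nested. It is not clear that CPS can match this. Its parameters must be recalibrated at each budget, and the recalibration changes the relative odds of the units.

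We determine when CPS samples can be nested. For one label at a time, the threshold on the largest inclusion probability is

$$
b^\star=\min_{L>0}\frac{L}{(1+L)(1-e^{-L})}=0.7701\ldots
$$

Larger top-ups have larger thresholds, which we also determine (Theorem 2). The results are uniform in the population size and need no lower bound on the inclusion probabilities. Above the threshold, exact nesting can be impossible, but it can be achieved outside an event of exponentially small probability (Corollary 2). For small inclusion probabilities, we give an exact algorithm that works at every budget (Theorem 1).

## 2 Related Work

Maximizing the overlap of two samples is known in survey sampling as coordination. Brewer et al. (1972) coordinate Poisson samples with permanent random numbers. Sequential Poisson sampling (Ohlsson, 1998) gives nested fixed-size samples with approximate inclusion probabilities. The elimination procedure of Tillé (1996) gives exact inclusion probabilities, but its design is not CPS. Grafström and Matei (2015) propose two methods for coordinating CPS samples. We ask when the overlap can be complete while both designs remain exactly CPS.

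The closest result is that independent Bernoulli variables conditioned on their sum increase stochastically with the sum (Efron, 1965; Jonasson and Nerman, 1996; Broman et al., 2012). This nests CPS samples that share the same odds. For unequal weights it does not keep the inclusion probabilities proportional to the budget. Broman et al. (2012) also compare different odds, for two vectors conditioned on the same lower bound on their sums.

Two other lines of work study how CPS responds to a change of policy. Anari et al. (2026) and Cesari and Colomboni (2026) couple CPS samples so that their expected symmetric difference is at most a constant times the $\ell_1$ distance between the policies. Nesting requires that constant to be exactly one. Correa et al. (2024) show that CPS violates a monotonicity axiom when probability moves between units at a fixed sample size. In our counterexamples, every unit's probability rises by the same factor.

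## 3 Sampling Twice

We index the population by $\mathcal U=\{1,\dots,N\}$ and treat samples as subsets. A vector of *shares* $u$ has $u_i>0$ and $\sum_i u_i=1$. The policy at budget $k$ is $\pi=ku$, where $k\max_i u_i<1$. We write $P_p$ for PS with probabilities $p$, and $w^S=\prod_{i\in S}w_i$.

**Definition 1 (CPS at Budget $k$).** The design $\mu_k$ is $P_p$ conditioned on $|S|=k$, where $p$ is chosen so that unit $i$ has inclusion probability $ku_i$. Thus $\mu_k(S)\propto w^S$ on sets of size $k$, with *odds* $w_i=p_i/(1-p_i)$.

The odds exist and are unique up to scale (Chen et al., 1994). We fix the scale by $\sum_i p_i=k$. When we compare budgets $n<m$, we write $p,w$ for budget $n$ and $p',w'$ for budget $m$.

**Definition 2 (Nesting).** We write $\mu_n\preceq\mu_m$ if there are $S\sim\mu_n$ and $T\sim\mu_m$ with $S\subseteq T$ almost surely.

Nesting says that a CPS sample of size $n$ can be completed, with $m-n$ new labels, to a CPS sample of size $m$.

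Some restriction on how the policy grows is necessary. Consider the policies $(\frac14,\frac14,\frac14,\frac14)$ and $(\frac14,\frac14,\frac34,\frac34)$. A top-up could never add unit 1 or unit 2. Yet these units appear together with positive probability under the second CPS design, and never under the first.

## 4 When CPS Can Be Topped Up: Theoretical Results

Section 4.1 treats small inclusion probabilities, where an explicit algorithm exists. Section 4.2 gives the sharp threshold. All proofs are in Appendix A.

### 4.1 Small Inclusion Probabilities

Let $m=n+1$ and $g_i=w_i/w_i'$. The following procedure takes a sample $S$ of size $n$ and returns one new unit.

**Algorithm 1: TopUp$(S)$.**

1. Draw $i\notin S$ with probability proportional to $w_i'$. Independently, draw $k\in S$ uniformly.
2. With probability $1-\frac{n g_i}{m g_k}$, return $i$.
3. Otherwise let $J=\text{TopUp}(S-k+i)$. Return $i$ if $J=k$, and return $J$ if not.

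**Theorem 1 (Exact Top-Up).** *Suppose that*

$$
\max_i g_i\le(1+1/n)\min_i g_i. \tag{1}
$$

*If $S\sim\mu_n$, then $S+\mathrm{TopUp}(S)\sim\mu_{n+1}$. For every input, the expected number of calls is at most $e(n+1)$. Condition (1) holds for all $N$ and all $n\ge1$ whenever $(n+1)\max_i u_i\le1/3$.*

The swaps in step 3 are only simulated, so just one new unit is labeled. Condition (1) can be checked directly from the two calibrated parameter vectors.

### 4.2 The Sharp Threshold

The threshold depends on the ratio $\theta$ of the old budget to the new one.

**Definition 3 (Threshold).** Set $b^\star(1)=b^\star$. For $0<\theta<1$, set

$$
H_\theta(b,t)=\log\frac{1-\theta b+\theta bt}{1-b+\theta bt}+b\log\theta+b(1-\theta)\log t,
$$

$$
b^\star(\theta)=\sup\{b\in[0,1):H_\theta(b,t)\le0\text{ for all }t\in(0,1]\}.
$$

**Theorem 2 (Sharp Threshold for Nesting).** *Fix $b\in(0,1)$, and let $n=n(m)<m$ satisfy $n/m\to\theta\in(0,1]$.*

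1. *If $b<b^\star(\theta)$, then for all large $m$ we have $\mu_n\preceq\mu_m$ for every $N$ and every $u$ with $m\max_i u_i\le b$.*
2. *If $b>b^\star(\theta)$, then for all large $m$ there are shares $u$ with $m\max_i u_i\le b$ and a set of units $A$ such that*
$$\mu_n(A\subseteq S)>\mu_m(A\subseteq S).$$
*In particular, $\mu_n\not\preceq\mu_m$. The shares take two values, and the inclusion probabilities are bounded away from zero uniformly in $m$.*

The counterexamples therefore satisfy the bounds on $\pi$ assumed by Skalnes and Oberst (2026). Combining the two theorems gives one sample that serves all budgets.

**Corollary 1 (One Ordering for Every Budget).** *For each $b<b^\star$ there is an $m_0$ with the following property. If $m\ge m_0$ and $m\max_i u_i\le b$, there is a random sequence of units $J_1,\dots,J_m$ such that*

$$\{J_1,\dots,J_k\}\sim\mu_k\quad\text{for every }k\le m.$$

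*For $b\le1/3$ we can take $m_0=1$. For $b^\star<b<1$ no such $m_0$ exists.*

The same construction limits what goes wrong above the threshold.

**Corollary 2 (Failures Are Exponentially Rare).** *For each $b<1$ there is a $C$ with the following property. If $n<m$ and $m\max_i u_i\le b$, there are samples $S_k\sim\mu_k$ such that $S_n\subset S_{n+1}\subset\dots\subset S_m$ with probability at least $1-Ce^{-n/C}$.*

## 5 Examples

**A Larger Budget Can Make a Pair Less Likely.** Take twenty units with equal shares and two units with share $\varepsilon$ each. Let $z$ be the odds of a small unit divided by the odds of a large one. As $\varepsilon\to0$, calibration at budget $k\le19$ gives $z\binom{20}{k-1}/\binom{20}{k}\sim k\varepsilon$, so $z\sim(21-k)\varepsilon$. Both small units are sampled with probability asymptotic to

$$
z^2\binom{20}{k-2}\Big/\binom{20}{k}\sim\varepsilon^2\,k(k-1)\frac{21-k}{22-k}.
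$$

This is $229.5\,\varepsilon^2$ at $k=18$ and $228\,\varepsilon^2$ at $k=19$. Hence $\mu_{18}\not\preceq\mu_{19}$ for small $\varepsilon$.

**Larger Top-Ups Tolerate Larger Probabilities.** The stationary points of $H_\theta(b,\cdot)$ solve the quadratic equation $(1-\theta b+z)(1-b+z)=z$, where $z=\theta bt$. This gives the following rounded values.

| New budget / old budget | $\to1$ | $10/9$ | $3/2$ | $2$ |
|---|---|---|---|---|
| Threshold | 0.77 | 0.81 | 0.89 | 0.94 |

No fixed ratio has threshold one. Indeed, as $b\to1$ we have $H_\theta(b,t)\to\log(1-\theta+\theta t)-\theta\log t$, which is positive for $t<1$.

### 5.1 Discussion

Theorem 1 is the relevant result when labels are scarce. With $N=25{,}000$ and budgets up to $1000$, it applies whenever no share exceeds eight times the average. The topped-up sample is exactly CPS, so results for CPS apply to it unchanged. This requires the budget to be chosen independently of the sample. We do not treat data-dependent stopping.

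Three questions remain open. We do not settle the case $b=b^\star(\theta)$. We do not know whether Corollary 1 holds with $m_0=1$ up to $b^\star$. When (1) fails, our proofs show that a top-up exists below the threshold but do not give an efficient algorithm.

## 6 Conclusion

Replacing PS with CPS usually preserves the ability to reuse every label when a proportional policy is scaled up. At large budgets, a cap below $0.7701\ldots$ on the inclusion probabilities guarantees exact top-ups one label at a time, and no cap above that value does. Larger top-ups tolerate larger caps. Under any fixed cap below one, a label needs to be discarded only with exponentially small probability.

## Appendix A. When CPS Can Be Topped Up: Proofs

### A.1 Definitions and Cited Results

An *up-set* is a family of samples closed under adding units. Two sets of equal size are *adjacent* if they differ by one swap. For a function $h$ on $n$-sets, $\operatorname{Lip}(h)$ is its largest change between adjacent sets.

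Asymptotic notation refers to growing budgets with $b$, and any other stated parameters, held fixed. It is uniform over $N$, $u$, units, samples, and families of samples. The letters $c,C$ denote positive constants.

Besides the inequalities of Newton, Chebyshev, and Bernstein, we use five results.

- **(F1)** We have $\mu\preceq\nu$ if and only if $\mu(\mathcal V)\le\nu(\mathcal V)$ for every up-set $\mathcal V$ (Strassen, 1965).
- **(F2)** For fixed $p\in(0,1)^N$, the laws $P_p(\,\cdot\mid|S|=k)$ increase with $k$ in the order $\preceq$ (Broman et al., 2012, Lemma 2.2).
- **(F3)** For CPS with $d=\sum_i\pi_i(1-\pi_i)\to\infty$, the joint inclusion probabilities satisfy, uniformly in $i\ne j$,
$$\pi_i\pi_j-\pi_{ij}=(1+o(1))\,\pi_i(1-\pi_i)\pi_j(1-\pi_j)/d$$
(Hájek, 1964, Theorem 5.2).
- **(F4)** Let $K$ be a sum of independent Bernoulli variables with variance $\sigma^2$. If $\sigma$ is large and the integer $k$ is within $1$ of $\mathbb EK$, then $P(K=k)\ge c/\sigma$. This follows from the local limit theorem (see Pitman, 1997).
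- **(F5)** Let $(X_j,Y_j)$ be independent pairs of binary variables, each with squared correlation at most $\varrho$. Then $\operatorname{Cov}(f(X),h(Y))^2\le\varrho\operatorname{Var}f(X)\operatorname{Var}h(Y)$ for all $f,h$ (Witsenhausen, 1975).

### A.2 Proof Strategy

Lemmas 1 and 2 describe how the odds change with the budget. For one label, we work downward and delete a unit from the larger sample. Lemma 4 gives an explicit deletion rule that is almost exact, and Lemma 3 removes its error. The constant $b^\star$ is the point up to which this rule is guaranteed to have positive probabilities.

For a fixed ratio of budgets, we verify (F1) by passing through Poisson designs. The counterexamples follow from an estimate in Lemma 4.

Several ideas are borrowed. Algorithm 1 comes from coupling two Markov chains as in Holley (1974) and running them from the past as in Propp and Wilson (1996), although we verify it algebraically. Lemma 3 combines the generator form of Stein's method (Barbour, 1988) with path coupling (Bubley and Dyer, 1997). Lemma 4 uses the identity behind the design of Sampford (1967).

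### A.3 Design Lemmas

#### A.3.1 Calibration

Fix $i\neq j$ and a budget $k$. Let $E_l$ be the elementary symmetric polynomial of degree $l$ in the odds of the other units, with $E_{-1}=0$. Define

$$
y=\frac{\pi_{ij}}{ku_iu_j},\qquad \sigma=k\Big(1-\frac{E_kE_{k-2}}{E_{k-1}^2}\Big).
$$

Newton's inequality gives $\sigma\ge1$.

The probabilities $P_{11},P_{10},P_{01},P_{00}$ of the four outcomes for $(i,j)$ are proportional to $w_iw_jE_{k-2}$, $w_iE_{k-1}$, $w_jE_{k-1}$, and $E_k$. We also have $P_{10}=ku_i(1-u_jy)$, $P_{01}=ku_j(1-u_iy)$, and $\pi_i\pi_j-\pi_{ij}=P_{10}P_{01}-P_{11}P_{00}$. Therefore

$$
\frac{w_i}{w_j}=\frac{u_i(1-u_jy)}{u_j(1-u_iy)},\qquad k-y=\sigma(1-u_iy)(1-u_jy). \tag{2}
$$

In particular, $0\le y<k$. If $y$ and $y'$ are the values at budgets $n$ and $n+1$, then

$$
\frac{g_j}{g_i}=1+\frac{(u_i-u_j)(y'-y)}{(1-u_iy')(1-u_jy)}. \tag{3}
$$

**Lemma 1 (Change in the Odds).** *At any budget $k$, $\max_i p_i\le k\max_i u_i$. If $k\max_i u_i\le b<1$, then $p_i=(1+O(1/k))ku_i$. If $m=n+1$ and $m\max_i u_i\le b<1$, then*

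$$
\log(g_j/g_i)=(w_i'-w_j')/m+o(1/m). \tag{4}
$$

*Proof.* Let $z_i=w_i(1-\pi_i)/\pi_i$. Since $\sum_i p_i=\sum_i\pi_i$, we have $\min z\le1\le\max z$. By (2),

$$
\frac{z_i}{z_j}=\frac{(1-ku_i)/(1-yu_i)}{(1-ku_j)/(1-yu_j)}.
$$

The map $x\mapsto(1-kx)/(1-yx)$ is decreasing. So a unit with the largest share has the smallest $z$, and by (2) it has the largest odds. This proves the first claim.

Since $d\ge(1-b)k$, (F3) gives

$$
k-y=(1+o(1))\frac{(1-ku_i)(1-ku_j)}{\sum_l u_l(1-ku_l)}=O(1).
$$

Hence $z_i/z_j=1+O(1/k)$, so $z_i=1+O(1/k)$. This proves the second claim.

The same display gives $y'-y=1+o(1)$. We obtain (4) from (3) and the identity

$$
\frac{m(u_i-u_j)}{(1-mu_i)(1-mu_j)}=\frac{mu_i}{1-mu_i}-\frac{mu_j}{1-mu_j},
$$

whose right side is $w_i'-w_j'+O(1/m)$. ∎

**Lemma 2 (A Bound at Every Budget).** *If $m=n+1$ and $m\max_i u_i\le1/3$, then (1) holds.*

*Proof. Step 1: $\sigma\le2$ at both budgets.* For $k=1$ we have $\sigma=1$, so let $k\ge2$. By Lemma 1, all $p_l\le1/3$ and all $w_l\le1/2$.

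Put $\bar W_l=(l+1)E_{l+1}/E_l$. This is the expected sum of the unsampled odds when an $l$-set is drawn from $\mathcal U\setminus\{i,j\}$ with probability proportional to $w^S$. By (F2), $\bar W_{k-2}-\bar W_{k-1}\le1/2$. Every $k$-set $S$ has $\sum_{l\notin S}w_l\ge k-\sum_{l\in S}p_l\ge2k/3$, so $\bar W_{k-2}\ge2k/3$. Thus

$$
\sigma=1+(k-1)\frac{\bar W_{k-2}-\bar W_{k-1}}{\bar W_{k-2}}\le\frac74.
$$

*Step 2: Bounds on $\Delta=y'-y$.* On $[0,m]$, the function $Q(x)=(1-u_ix)(1-u_jx)$ lies in $(0,1]$ and is $(u_i+u_j)$-Lipschitz. By (2), $\Delta=1+\sigma Q(y)-\sigma'Q(y')$ with $\sigma,\sigma'\in[1,2]$. Hence

$$
Q(y)-Q(y')\le\Delta\le2+Q(y)-Q(y').
$$

Since $u_i+u_j<1$, this gives $0\le\Delta\le2/(1-u_i-u_j)$.

*Step 3: Conclusion.* Take $u_i\ge u_j$. Using (3), $1-u_iy'\ge2/3$, and $y\le n$,

$$
0\le\frac{g_j}{g_i}-1\le\frac{3(u_i-u_j)}{1-u_i-mu_j}\le\frac{3u_i}{1-u_i}\le\frac3{3m-1}\le\frac1n .
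$$

The third inequality uses $mu_i\le1-u_i$. ∎

#### A.3.2 Deleting One Unit

In this subsection $m=n+1$, $W(S)=\sum_{j\notin S}w_j'$, and $Z=\sum_{|T|=m}w'^T$.

**Lemma 3 (Correction).** *Suppose that $W(S)\ge W_0>0$ on $n$-sets and that $\sum_{|S|=n}w'^Sh(S)=0$. Then there are numbers $\psi(T,j)$, for $m$-sets $T$ and $j\in T$, such that*

$$
\sum_{j\in T}\psi(T,j)=0,\qquad\sum_{j\notin S}w_j'\,\psi(S+j,j)=h(S),\qquad|\psi|\le\frac{n\operatorname{Lip}(h)}{W_0}.
$$

*Proof.* Consider the continuous-time chain that moves from $S$ to $S-i+j$ at rate $w_j'$, for each $i\in S$ and $j\notin S$. It is irreducible and reversible with respect to $w'^S$. Therefore $G(S)=\int_0^\infty\mathbb E_S\,h(S_s)\,ds$ converges and satisfies

$$
\sum_{i\in S}\sum_{j\notin S}w_j'\,[G(S)-G(S-i+j)]=h(S).
$$

We couple two copies of the chain from adjacent states $B+k$ and $B+l$.

- For $j\notin B+k+l$ and $i\in B$, both copies swap $i$ for $j$ together. They stay adjacent.
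- For $j\notin B+k+l$, both copies move to $B+j$ together. They meet.
- The first copy makes its moves that add $l$ alone, and the second makes its moves that add $k$ alone. They stay adjacent if the removed unit is in $B$, and meet otherwise.

The copies remain adjacent until they meet, which happens at rate $W(B)\ge W_0$. Hence $\operatorname{Lip}(G)\le\operatorname{Lip}(h)/W_0$. Now take $\psi(T,j)=\sum_{i\in T}[G(T-j)-G(T-i)]$. ∎

Assume that $m\max_i u_i\le b<1$. For a set $B$ of size $n$ or $m$, define

$$
L(B)=\frac{W(B)}m-1,\qquad R(B)=\frac1m\sum_{j\notin B}p_j'.
$$

Since $\sum_jp_j'=m$ and $p_j'\le b$,

$$
1-b\le R\le1,\qquad R\le1+L\le R/(1-b). \tag{5}
$$

So $L$ lies in $I=[-b,\,b/(1-b)]$.

Fix a twice continuously differentiable function $\alpha$ on $I$ such that $\varphi(L):=1+L\alpha(L)$ is positive on $I$. For an $m$-set $T$ and $j\in T$, define

$$
\kappa(T,j)=\frac1m\Big[\alpha(L(T))+\big(1-\alpha(L(T))\big)\frac{1-p_j'}{R(T)}\Big].
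$$

These numbers sum to one over $j\in T$, because $\sum_{j\in T}(1-p_j')=\sum_{j\notin T}p_j'$. They may be negative. Let $\nu_\alpha$ be the law on $n$-sets proportional to $\mu_n(S)\varphi(L(S))e^{-L(S)}$.

**Lemma 4 (Deletion Rule).** *Uniformly over $n$-sets, $\nu_\alpha(S)=(1+o(1))\,\varphi(L(S))\,w'^S/Z$. If $m\kappa$ is bounded below by a positive constant, then $\nu_\alpha\preceq\mu_m$ for all large $m$.*

*Proof. Step 1: The effect of $\kappa$.* Deleting $j$ from $T\sim\mu_m$ with weight $\kappa(T,j)$ gives $S$ the mass $w'^SF_0(S)/Z$, where

$$
F_0(S)=\sum_{j\notin S}w_j'\kappa(S+j,j)=\frac1m\sum_{j\notin S}\Big[w_j'\,\alpha(L)+p_j'\,\frac{1-\alpha(L)}R\Big].
$$

Here $(L,R)$ is evaluated at $S+j$. If we evaluate it at $S$ instead, the sum becomes $(1+L)\alpha+1-\alpha=\varphi(L)$. Write $F_0=\varphi(L)+\mathcal E$.

Adding $j$ shifts $(L,R)$ by $-(w_j',p_j')/m$. This shift is $O(1/m)$ and does not depend on $S$. The functions $\alpha$ and $(1-\alpha)/R$ have bounded first and second derivatives on the rectangle $I\times[1-b,1]$. Also, $m^{-1}\sum_j(w_j'+p_j')=O(1)$. Hence $\mathcal E=O(1/m)$.

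Now compare $\mathcal E$ at two adjacent sets. Each $j$ outside both sets contributes its weights times mixed second differences of size $O(m^{-2})$. The two remaining terms are each $O(m^{-2})$. Hence $\operatorname{Lip}(\mathcal E)=O(m^{-2})$.

*Step 2: The target.* Write $\nu_\alpha(S)=w'^SF(S)/Z$. Then $F=\varphi(L)e^\eta$, where

$$
\eta(S)=\text{const}+\sum_{i\in S}\log g_i-L(S).
$$

Swapping $i$ for $j$ changes $\eta$ by $\log(g_j/g_i)-(w_i'-w_j')/m$. So (4) gives $\operatorname{Lip}(\eta)=o(1/m)$. Any two $n$-sets are at most $n$ swaps apart, so $\max\eta-\min\eta=o(1)$.

Both $\sum_Sw'^SF(S)$ and $\sum_Sw'^SF_0(S)$ equal $Z$. Therefore the ratio $F/F_0=e^\eta(1+O(1/m))$ is at most one somewhere and at least one somewhere. It follows that $\eta=o(1)$ uniformly, which is the first claim.

*Step 3: Correction.* The function $h=F-F_0=\varphi(L)(e^\eta-1)-\mathcal E$ has $\sum_Sw'^Sh(S)=0$ and $\operatorname{Lip}(h)=o(1/m)$. Lemma 3 with $W_0=(1-b)m$ gives $\psi=o(1/m)$. Under the stated lower bound, $\kappa(T,\cdot)+\psi(T,\cdot)$ is a probability vector for all large $m$. Deleting a unit according to it turns $\mu_m$ into $\nu_\alpha$ exactly. ∎

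Let $\alpha_0(L)=(e^L-1)/L$, with $\alpha_0(0)=1$. Then $\varphi(L)=e^L$ and $\nu_{\alpha_0}=\mu_n$. So for every $b<1$,

$$
\mu_n(S)=(1+o(1))\,e^{L(S)}\,w'^S/Z. \tag{6}
$$

#### A.3.3 Nested Poisson Samples

For $r\le r'$, the *standard coupling* draws $S\sim P_r$ and then adds each $j\notin S$ independently with probability $(r_j'-r_j)/(1-r_j)$. The result is $T\sim P_{r'}$. Given $T$, the set $S$ keeps each $j\in T$ independently with probability $r_j/r_j'$.

**Lemma 5 (Strict Gain).** *Fix $\varrho<1$, and suppose that the odds of each $r_j$ are at most $\varrho$ times the odds of $r_j'$. Let $\mathcal B$ be an event about one of $S,T$ and $\mathcal C$ an event about the other. If $P(\mathcal C)\le1/2$ and $P(\mathcal C\mid\mathcal B)=1-o(1)$, then*

$$P(\mathcal B)\le\Big(\frac{2\varrho}{1+\varrho}+o(1)\Big)P(\mathcal C).$$

*Proof.* The two indicators of unit $j$ have squared correlation $r_j(1-r_j')/[r_j'(1-r_j)]\le\varrho$. Put $x=P(\mathcal B)$ and $y=P(\mathcal C)$. By (F5),

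$$x^2(1-y-o(1))^2\le\varrho\,x(1-x)\,y(1-y).$$

Since $y\le1/2$, this gives $x(1-y)\le\varrho'(1-x)y$ with $\varrho'=\varrho+o(1)$. Hence $x\le\varrho'y/(1-y+\varrho'y)\le2\varrho'y/(1+\varrho')$. ∎

### A.4 Proof of Theorem 1

The last claim is Lemma 2. Put $c_{ik}=ng_i/(mg_k)$, which is at most one by (1).

**Running time.** Along a sequence of proposed swaps $S_0,\dots,S_\ell$, the continuation probabilities multiply to

$$(n/m)^\ell\,g^{S_\ell}/g^{S_0}\le(n/m)^\ell(1+1/n)^n\le e\,(n/m)^\ell.$$

Summing over $\ell\ge0$ bounds the expected number of calls by $em$. In particular, the algorithm stops almost surely. By induction on the depth, its output is outside $S$.

**Correctness.** Let $\phi(S,j)=w^S\,P(\mathrm{TopUp}(S)=j)$, so that $\sum_{j\notin S}\phi(S,j)=w^S$. We must show that $\Phi(T)=\sum_{j\in T}\phi(T-j,j)$ is proportional to $w'^T$.

We condition on the first draw and use $w^Sw_i'c_{ik}/n=w_k'w^{S-k+i}/m$. This gives

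$$
W(S)\phi(S,j)=w_j'w^S+\frac1m\sum_{k\in S}w_k'\Big[\phi(S-k+j,k)-w^{S-k+j}+\sum_{i\notin S+j}\phi(S-k+i,j)\Big].
$$

Set $S=T-j$ and sum over $j\in T$. Write $X=\sum_{k\in T}w_k'w^{T-k}$ and $Y=\sum_{k\in T}w_k'\phi(T-k,k)$. Then

$$
W(T)\Phi(T)+Y=X+\frac nm(Y-X)+\frac1m\sum_{k\in T}\sum_{i\notin T}w_k'\big[\Phi(T-k+i)-\phi(T-k,i)\big].
$$

Since $\sum_{i\notin T}\phi(T-k,i)=w^{T-k}-\phi(T-k,k)$, the terms in $X$ and $Y$ cancel. With $\Psi(T)=\Phi(T)/w'^T$, what remains is

$$
mW(T)\,\Psi(T)=\sum_{k\in T}\sum_{i\notin T}w_i'\,\Psi(T-k+i).
$$

So $\Psi(T)$ is an average, with positive weights, of the values of $\Psi$ at adjacent sets. The adjacency graph is finite and connected, so $\Psi$ is constant. ∎

### A.5 Main Result

We now prove Theorem 2.

#### A.5.1 Nesting When $\theta=1$

Nesting is transitive, so it suffices to treat $m=n+1$. We apply Lemma 4 with $\alpha=\alpha_0$.

If $L(T)\le0$, then $1-1/e\le\alpha_0\le1$, so $m\kappa\ge1-1/e$. If $L(T)>0$, then $\alpha_0>1$ and

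$$
\frac{\alpha_0-1}{\alpha_0(1+L)}=1-\frac L{(1+L)(1-e^{-L})}\le1-b^\star.
$$

By (5), $R\ge(1-b)(1+L)$. Therefore

$$
m\kappa\ge\alpha_0-\frac{\alpha_0-1}{(1-b)(1+L)}\ge\alpha_0\Big(1-\frac{1-b^\star}{1-b}\Big)\ge\frac{b^\star-b}{1-b}>0.
$$

Hence $\mu_{m-1}\preceq\mu_m$ for all large $m$. ∎

#### A.5.2 Nesting When $\theta<1$

We show that $\mu_n(\mathcal V)\le\mu_m(\mathcal V)$ for every up-set $\mathcal V$. Steps 1 and 2 treat $\mu_m(\mathcal V)\le1/2$, and Step 3 treats $\mu_n(\mathcal V)\ge1/2$. In the remaining case the inequality is automatic.

**Step 0: Preliminaries.** By Lemma 1, $p_j'\le b$ and $p_j=(1+o(1))\theta p_j'$.

Write $x^{[s]}=sx/(1-x+sx)$ for the result of multiplying the odds of $x$ by $s$. We apply this coordinatewise to vectors. The ratio $x^{[s]}/x$ lies between $1$ and $s$. For fixed $s<s'$, there is a $\delta>0$ such that

$$
x^{[s]}\le(1-\delta)\,x^{[s']}\quad\text{for all }x\le b. \tag{7}
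$$

Set $\tau_0=\min\{\theta,(1-b)(1-\theta)/2\}$ and $\tau_1=\theta^{1/4}$. For $\tau\in[\tau_0,\tau_1]$, let $t=\min(1,\tau/\theta)$ and

$$
\Gamma(x,\tau)=\log\frac{1-\theta x(1-t)}{1-x(1-\tau)}+x\log\tau-\theta x\log t.
$$

This function vanishes at $x=0$. It is strictly convex in $x\in[0,1)$, because $1-\tau>\theta(1-t)\ge0$.

For $\tau\le\theta$ we have $\Gamma(x,\tau)=H_\theta(x,t)$. Strict convexity and $b<b^\star(\theta)$ then give $\Gamma(b,\tau)<0$. For $\tau>\theta$ we have $\Gamma(b,\tau)=b\log\tau-\log(1-b+b\tau)<0$. By convexity in $x$ and continuity in $\tau$,

$$
\sum_j\Gamma(p_j',\tau)\le\frac mb\,\Gamma(b,\tau)\le-cm\qquad\text{for all }\tau\in[\tau_0,\tau_1]. \tag{8}
$$

**Step 1: Exceptional samples.** Let $a=(\theta p')^{[t]}$ and $a'=(p')^{[\tau]}$. Since $\theta t\le\tau$, we have $a\le a'$. Define

$$
q_j(\tau)=\frac{a_j'-a_j}{1-a_j},\qquad M_\tau(S)=\sum_{j\notin S}q_j(\tau).
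$$

Thus $M_\tau(S)$ is the expected number of units that the standard coupling adds to $S$. Call an $n$-set *exceptional* if $M_{\tau_1}(S)\ge m-n$.

We have $q_j(\tau)\le a_j'\le\min\{b,\tau p_j'/(1-b)\}$, so $M_{\tau_0}(S)<m-n$ for large $m$. Each $q_j$ is $O(p_j')$-Lipschitz in $\tau$, so $M_\tau(S)$ is $O(m)$-Lipschitz. Hence there is a grid of $O(m)$ values of $\tau$ such that every exceptional $S$ has $|M_\tau(S)-(m-n)|\le1$ at some grid point.

Let $\mathcal A_\tau$ be the exceptional members of $\mathcal V$ that satisfy this bound at $\tau$. From such a set, the number of added units has variance between $(1-b)(m-n-1)$ and $m$. By (F4), it equals $m-n$ with probability at least $c/\sqrt m$. Since $\mathcal V$ is an up-set,

$$
P_a(\mathcal A_\tau)\le C\sqrt m\;P_{a'}(T\in\mathcal V,\ |T|=m).
$$

For $n$-sets $S$, (F4) and Step 0 give

$$
\mu_n(S)\le C\sqrt m\,P_p(S)=e^{o(m)}P_{\theta p'}(S)=e^{o(m)}P_a(S)\,t^{-n}\prod_j\big(1-\theta p_j'(1-t)\big).
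$$

For $m$-sets $T$,

$$
\mu_m(T)\ge P_{p'}(T)=P_{a'}(T)\,\tau^{-m}\prod_j\big(1-p_j'(1-\tau)\big).
$$

We combine these three displays, using $m=\sum_jp_j'$ and $n=\theta m+o(m)$:

$$
\mu_n(\mathcal A_\tau)\le\exp\Big(\sum_j\Gamma(p_j',\tau)+o(m)\Big)\mu_m(\mathcal V).
$$

By (8) and a sum over the grid, the exceptional members of $\mathcal V$ have total $\mu_n$-mass at most $o(1)\,\mu_m(\mathcal V)$.

**Step 2: The other samples.** Assume $\mu_m(\mathcal V)\le1/2$, and let $\mathcal A$ be the non-exceptional $n$-sets in $\mathcal V$. For a small fixed $\epsilon>0$, use the standard coupling of

$$r=p^{[1+\epsilon]},\qquad r'=(p')^{[\sqrt\theta]}.$$

The ratio of their odds is at most $(1+\epsilon)\sqrt\theta+o(1)$, which is below a constant $\varrho<1$.

By (7), $r_j\ge\theta p_j'$ for large $m$. So the coupling adds unit $j$ with probability at most $q_j(\sqrt\theta)$. By (7) again, $q_j(\sqrt\theta)\le(1-\delta)q_j(\tau_1)$, where $\delta>0$ does not depend on $\epsilon$.

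Let $\mathcal B$ be the event that $S$ contains a member of $\mathcal A$ and $|S|\le(1+2\epsilon)n$. Let $\mathcal C=\{T\in\mathcal V,\ |T|\le m\}$. On $\mathcal B$, if $\epsilon$ is small enough,

$$
\mathbb E\big[\,|T|\;\big|\;S\big]\le(1+2\epsilon)n+(1-\delta)(m-n)\le(1-c)m.
$$

Chebyshev's inequality gives $P(\mathcal C\mid\mathcal B)=1-o(1)$. It also gives $n\le|S|\le(1+2\epsilon)n$ with probability $1-o(1)$.

The odds of $r$ and $r'$ are proportional to $w$ and $w'$. So (F2) gives

$$P(\mathcal B)\ge(1-o(1))\mu_n(\mathcal A),\qquad P(\mathcal C)\le\mu_m(\mathcal V).$$

Lemma 5 and Step 1 now yield, for large $m$,

$$
\mu_n(\mathcal V)\le\Big(\frac{2\varrho}{1+\varrho}+o(1)\Big)\mu_m(\mathcal V)\le\mu_m(\mathcal V).
$$

**Step 3: Large up-sets.** Let $\mathcal D$ be the complement of $\mathcal V$, and assume $\mu_n(\mathcal D)\le1/2$. Use the standard coupling of

$$r=p^{[1/\sqrt\theta]},\qquad r'=(p')^{[1-\epsilon]}.$$

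For small $\epsilon$, the ratio of their odds is again below a constant $\varrho<1$. By (7), $r_j/r_j'\ge(1+\delta)\theta$ for large $m$, with $\delta>0$ independent of $\epsilon$. Choose $\epsilon$ so that also $(1+\delta)(1-2\epsilon)>1$.

Let $\mathcal B=\{T\in\mathcal D,\ |T|\ge(1-2\epsilon)m\}$ and $\mathcal C=\{S\in\mathcal D,\ |S|\ge n\}$. On $\mathcal B$, the conditional mean of $|S|$ is at least $n+cm$. Since $\mathcal D$ is closed under deleting units, $P(\mathcal C\mid\mathcal B)=1-o(1)$.

We have $(1-2\epsilon)m\le|T|\le m$ with probability $1-o(1)$. So (F2) gives $P(\mathcal B)\ge(1-o(1))\mu_m(\mathcal D)$ and $P(\mathcal C)\le\mu_n(\mathcal D)$. By Lemma 5, $\mu_m(\mathcal D)\le\mu_n(\mathcal D)$ for large $m$.

All error terms are uniform in $\mathcal V$, so (F1) completes the proof. ∎

#### A.5.3 Failure Above the Threshold

**Step 1: The population.** Fix $\lambda\in(0,\theta b)$ and a small $\epsilon>0$. Take $M=\lceil m/b\rceil$ units with share $1/(M+\epsilon K)$, and a set $A$ of $K=\lfloor\lambda M\rfloor$ units with share $\epsilon/(M+\epsilon K)$. At all budgets from $n$ to $m$, the inclusion probabilities are at most $b$ and are bounded away from zero. Also, $K<n$ for large $m$.

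**Step 2: One label at a time.** Let $n\le k<m$, and use the notation of A.3.2 for budgets $k$ and $k+1$. On $k$-sets containing $A$, the function $L$ takes a single value $L_k$. With $x=k/M$, Lemma 1 gives

$$
L_k=\frac{1+\lambda-x}{1+\epsilon\lambda-x}-1+o(1)=\frac\lambda{1-x}+O(\epsilon)+o(1).
$$

Each $(k+1)$-set containing $A$ has $k+1-K$ subsets of size $k$ that contain $A$. Therefore

$$
(k+1)(1+L_k)\sum_{S\supseteq A,\,|S|=k}\frac{w'^S}Z=(k+1-K)\,\mu_{k+1}(A\subseteq S).
$$

Together with (6), this gives, uniformly in $k$,

$$
\log\frac{\mu_k(A\subseteq S)}{\mu_{k+1}(A\subseteq S)}=\chi(x)+O(\epsilon)+o(1),
$$

where

$$
\chi(x)=\frac\lambda{1-x}-\log\Big(1+\frac\lambda{1-x}\Big)+\log\Big(1-\frac\lambda x\Big).
$$

We average over $k=n,\dots,m-1$. It suffices to choose $\lambda$ so that $\chi(b)>0$ when $\theta=1$, and so that $\int_{\theta b}^b\chi>0$ when $\theta<1$. We then fix $\epsilon$ small enough.

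**Step 3: The choice of $\lambda$ for $\theta=1$.** Since $b>b^\star$, some $L>0$ has $b(1+L)(1-e^{-L})>L$. With $\lambda=(1-b)L$, this reads $1-\lambda/b>(1+L)e^{-L}$. Hence $\lambda<b$ and $\chi(b)>0$.

**Step 4: The choice of $\lambda$ for $\theta<1$.** Since $b>b^\star(\theta)$, some $t$ has $H_\theta(b,t)>0$. We have $t<1$, because $H_\theta(b,1)\le0$. Set

$$
\lambda=\theta b-\frac{\theta bt}{1-\theta b+\theta bt}\in(0,\theta b),\qquad
\Xi(x,s)=\lambda\log(xs)+\log(1-x+xs)-x\log s.
$$

For $\lambda<x<1$, the function $\Xi$ is convex in $\log s$ and is minimized at

$$s(x)=\frac{(x-\lambda)(1-x)}{x(1-x+\lambda)}.$$

Our choice of $\lambda$ gives $s(\theta b)=t$. Since $\partial_s\Xi$ vanishes at $s(x)$,

$$
\frac d{dx}\Xi(x,s(x))=\frac\lambda x-\frac{1-s(x)}{1-x+xs(x)}-\log s(x)=-\chi(x).
$$

Therefore

$$
\int_{\theta b}^b\chi=\Xi(\theta b,t)-\Xi(b,s(b))\ge\Xi(\theta b,t)-\Xi(b,\theta t)=H_\theta(b,t)>0.\qquad∎
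$$

### A.6 Proofs of Corollaries

**Corollary 1.** By A.5.1, there is an $n_0=n_0(b)$ such that $\mu_k\preceq\mu_{k+1}$ for $n_0\le k<m$. If $m\ge3n_0$ and $k<n_0$, then $(k+1)\max_iu_i\le1/3$, so Theorem 1 gives the same conclusion. If $b\le1/3$, Theorem 1 covers every $k$. We draw a sample from $\mu_1$ and apply the couplings in turn. For $b>b^\star$, use part 2 of Theorem 2 with $n=m-1$. ∎

**Corollary 2.** First let $m=n+1$. Choose a small $L_0>0$ and a smooth $\alpha$ such that $\alpha=\alpha_0$ for $L\le L_0$, and

$$1\le\alpha\le\min\{\alpha_0,\ 1+(1-b)/2\}\quad\text{for }L\ge0.$$

For $L>0$, (5) gives $m\kappa\ge\alpha-(\alpha-1)/(1-b)\ge1/2$. For $L\le0$ we have $m\kappa\ge1-1/e$ as before. So Lemma 4 gives $\nu_\alpha\preceq\mu_m$ for large $m$.

The factor $\varphi(L)e^{-L}$ is at most one, with equality for $L\le L_0$. Hence the total variation distance between $\nu_\alpha$ and $\mu_n$ is at most $\mu_n(L>L_0)$. By (6) and (F4),

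$$\mu_n(S)\le C\,\frac{P_{p'}(S)}{P_{p'}(|T|=m)}\le C\sqrt m\,P_{p'}(S).$$

Under $P_{p'}$, the variable $W(S)$ is a sum of independent bounded terms with mean $m$ and variance $O(m)$. Bernstein's inequality gives $\mu_n(L>L_0)\le Ce^{-cm}$.

So consecutive budgets $k$ and $k+1$ can be coupled with failure probability at most $Ce^{-ck}$. Increasing $C$ covers small $k$. We apply these couplings in turn and sum over $k\ge n$. ∎
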